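# Sharp Limits for Density Model Size Testing: Shallow Neural Networks on the Sphere

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $\mathcal F_k$ be the class of densities on the $d$-dimensional sphere, $d\ge2$, computed by one layer of $k$ bias-free rectified linear nodes with unrestricted weights. We ask at what $L_1$ distance from $\mathcal F_{k_0}$ the members of $\mathcal F_k$ become detectable by an $\alpha$-level test on $n$ observations. For $k$ above a constant multiple of $k_0+1$, $e^{-k}\le\alpha\le1/10$ and $n\ge d^4k\log^3k$, we prove a lower bound of order**
$$\sqrt{\frac kn\,\log\Big(k^{d-2}\log\frac1\alpha\Big)}.$$
**For $d\ge3$, it matches the Vapnik-Chervonenkis bound within a universal factor, so that testing the model size is as hard as estimating the density. For $d=2$, $k_0=0$ and $n\ge k^6$, it is attained by a new test, which beats the Vapnik-Chervonenkis bound at any fixed level. In this last setting, at level $1/10$, the price of not knowing $k$ has exact order $\sqrt{\log\log\log k}$.**

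***Index Terms*— Adaptation, hypothesis testing, minimax lower bounds, neural networks, Vapnik-Chervonenkis dimension.**

## I. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ that lies in one of the nested classes $\mathcal F_0\subset\mathcal F_1\subset\cdots$, and let $k^*$ be the first index for which $f\in\mathcal F_{k^*}$. Biau and Devroye [1] used the combinatorial method of Devroye and Lugosi [2] to test $k^*=k_0$ against $k^*\ne k_0$, with mixtures, neural networks and exponential families in mind. For each fixed alternative, their probability of error decreases roughly like $\exp(-2n^{1/3})$.

The constants in that result depend on $f$, so it does not say how close to $\mathcal F_{k_0}$ a detectable member of $\mathcal F_k$ may be. The same tools do give an answer: a distance of order $\sqrt{\mathcal V_k/n}$ suffices, where $\mathcal V_k$ is the Vapnik-Chervonenkis dimension of the Yatracos class of $\mathcal F_k$. But this is also the error bound for estimating $f$, and testing is often much easier than estimation. Against piecewise polynomials with $k$ pieces on the line, a given density can be tested at distance $k^{1/4}/\sqrt n$ (Diakonikolas, Kane, and Nikishkin [3]). Up to logarithms, the same holds for histograms in any fixed dimension (Diakonikolas, Kane, and Peebles [4]).

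The aim of this paper is to find how far the combinatorial bound can be improved for neural networks on the sphere, under the conditions given in the abstract. In dimension three or more, it cannot be improved at all, not even in its logarithm or its dependence on the dimension. In dimension two, with the smallest model as null hypothesis and a fixed level, the factor $\log k$ can be removed if $k$ is known. If $k$ is unknown, as in [1], it can be lowered to $\log\log\log k$ and no further.

Section II describes the problem and collects some tools. Section III states the results and compares them with earlier work. Section IV contains the proofs.

## II. The testing problem

### A. Presentation

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, $d\ge2$. Densities, integrals and norms refer to the uniform probability measure $\sigma$ on $\mathbb S$. Let $\mathcal N_k$ be the class of networks
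$$x\mapsto b_0+\sum_{i=1}^kb_i\langle a_i,x\rangle_+,\qquad b_i\in\mathbb R,\ a_i\in\mathbb S,$$
and let $\mathcal F_k$ be the class of densities in $\mathcal N_k$. Thus $\mathcal F_0=\{1\}$. The nodes are the homogeneous forms of the usual nodes with biases on $\mathbb R^d$ (Bach [5]). We write
$$D(f,\mathcal F_{k_0})=\inf_{g\in\mathcal F_{k_0}}\|f-g\|_1,\qquad\lambda=\log(1/\alpha).$$
A test has *level* $\alpha$ at $g$ if $\mathbf P_g\{\text{rejecting}\}\le\alpha$. It *detects* $f$ if $\mathbf P_f\{\text{rejecting}\}\ge9/10$.

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. In particular, they do not depend on $d$. The phrases "$k$ large" and "$\delta$ small" also refer to universal thresholds.

### B. Some useful results

Put $\mathcal A_k=\{\{u>0\}:u\in\mathcal N_{2k}\}$, a class that contains $\{f>g\}$ for all $f,g\in\mathcal F_k$. Its Vapnik-Chervonenkis dimension satisfies
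$$\mathcal V_k\le Cdk\log(ek),\tag{1}$$
see [6]. Indeed, let $w=2k(d+1)+1$. On $p\ge w$ points, the nodes have at most $(ep/(d+1))^{w}$ activation patterns, and for each pattern the network is linear in $w$ parameters. Shattering therefore requires $2^p\le(ep/(d+1))^{2w}$.

Let $\mu_n$ be the empirical measure and $\Delta_k(g)=\sup_{A\in\mathcal A_k}|\int_Ag-\mu_n(A)|$. By inequality (5) of [1],
$$\mathbf P_f\big\{\sqrt n\,\Delta_k(f)>C\sqrt{\mathcal V_k}+t\big\}\le2e^{-2t^2}.\tag{2}$$
A relative version is due to Li, Long, and Srinivasan [7]. Let $a,\nu,\beta\in(0,1/2]$ and $na^2\nu\ge C(\mathcal V_k\log(1/\nu)+\log(1/\beta))$. Then a uniform sample satisfies, with probability at least $1-\beta$,
$$|\mu_n(A)-\sigma(A)|\le a\big(\mu_n(A)+\sigma(A)+\nu\big)\quad\text{for all }A\in\mathcal A_k.\tag{3}$$

Next, let $Y$ be a function of the sample, and let $Y^{(i)}$ be its value when $X_i$ is replaced by an independent copy. Put $V=\sum_i\mathbf E\{(Y-Y^{(i)})_+^2\mid X_1,\dots,X_n\}$. The Efron-Stein inequality and Theorem 2 of Boucheron, Bousquet, Lugosi, and Massart [8] give, for $q\ge2$,
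$$\operatorname{Var}Y\le\mathbf EV,\qquad\|(Y-\mathbf EY)_+\|_q\le C\sqrt{q\|V\|_{q/2}}.\tag{4}$$

For $d=2$ we use classical facts on spherical harmonics [9], [10]. Let $h_l$ be the component of degree $l$ of a function $h$, and let $P_l$ be the Legendre polynomial. The operator $h\mapsto\sum\gamma_lh_l$ with *multipliers* $\gamma_l$ has kernel $\sum(2l+1)\gamma_lP_l(\langle x,z\rangle)$, whose squared $L_2$ norm in either variable is $\sum(2l+1)\gamma_l^2$. For $0<t\le\pi/2$,
$$P_l(\cos t)\ge1-l(l+1)t^2/4,\qquad|P_l(\cos t)|\le(l\sin t)^{-1/2}.\tag{5}$$
The kernel $|\langle x,z\rangle|$ has multipliers $\beta_l$ that vanish for odd $l$. For even $l\ge2$,
$$|\beta_l|=\frac{|P_l(0)|}{(l-1)(l+2)}\in[c\,l^{-5/2},C\,l^{-5/2}].\tag{6}$$
For each even $L\ge2$, there is an operator $T_L$, bounded by $C$ on $L_\infty$, whose multipliers lie in $[0,1]$, equal $1$ for $l\le L/2$, and vanish for $l\ge L$ ([9], Section 2.6).

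Finally, call $(X,X')$ a *$t$-pair* if $X$ is uniform and $X'=X\cos t+Y\sin t$, where $Y$ is uniform among the unit vectors orthogonal to $X$. For every $d$ and every $u\in\mathcal N_k$,
$$\mathbf P\big\{\mathbf 1_{[u(X)>0]}\ne\mathbf 1_{[u(X')>0]}\big\}\le(k+1)t.\tag{7}$$
To see this, condition on the great circle through $X$ and $X'$, as Kane [11] does for polynomials. The nodes cut it at no more than $2k$ points, and between these points $u$ is a trigonometric polynomial of degree at most one. Hence $\{u>0\}$ has at most $6k+2$ boundary points on the circle. Each falls between $X$ and $X'$ with probability $t/(2\pi)$.

## III. Results

We begin with the lower bound.

**Theorem 1:** Let $d\ge2$, $k_0\ge0$, $k\ge C(k_0+1)$, $e^{-k}\le\alpha\le1/10$ and $n\ge d^4k\log^3k$. Let $g\in\mathcal F_{k_0}$ satisfy $g\ge1/2$. For every test of level $\alpha$ at $g$, there exists $f\in\mathcal F_k$ such that
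$$D(f,\mathcal F_{k_0})\ge c\sqrt{\frac{k\log(k^{d-2}\lambda)}n}\qquad\text{and}\qquad\mathbf P_f\{\text{rejecting}\}<\frac12.$$

*Remark 1:* The level is imposed at a single density. The theorem therefore applies, for $n$ large enough, to two-sided tests whose level is only pointwise, as in [1]. For fixed $d$, the condition on $n$ is necessary up to logarithms, since $D\le2$.

The next theorem shows that the bound is attained. Part (i) is a direct use of the tools of [1], [2]. Part (ii) needs a different test.

**Theorem 2:** Let $\alpha\le1/10$.

(i) For all $d\ge2$, $k_0\ge0$ and $n\ge1$, there is one test of level $\alpha$ on $\mathcal F_{k_0}$ which, for every $k>k_0$, detects each $f\in\mathcal F_k$ with
$$D(f,\mathcal F_{k_0})\ge C\sqrt{\frac{dk\log(ek)+\lambda}n}.$$

(ii) Let $d=2$, $k\ge C$, $\alpha\ge e^{-k}$ and $n\ge k^6$. There is a test of level $\alpha$ on $\mathcal F_0$ which detects each $f\in\mathcal F_k$ with
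$$D(f,\mathcal F_0)\ge C\sqrt{\frac{k\log\lambda}n}.$$

Thus, for $d\ge3$ and in the range of Theorem 1, the smallest detectable distance has order $\sqrt{dk\log k/n}$, whether or not $k$ is known. The minimum distance estimate already recovers $f$ to this accuracy ([1], inequality (3)). For $d=2$, knowing $k$ matters.

**Theorem 3:** Let $d=2$, and consider tests of level $1/10$ on $\mathcal F_0$.

(i) For each $n$, there is one such test which, for every $k$ with $C\le k\le n^{1/6}/2$, detects each $f\in\mathcal F_k$ with
$$D(f,\mathcal F_0)\ge C\sqrt{\frac{k\log\log\log k}n}.$$

(ii) Let $K\ge C$ and $n\ge16K\log^3K$. For every such test, there exist $k\in[\sqrt K,K]$ and $f\in\mathcal F_k$ with
$$D(f,\mathcal F_0)\ge c\sqrt{\frac{k\log\log\log k}n}\qquad\text{and}\qquad\mathbf P_f\{\text{rejecting}\}<\frac12.$$

*Remark 2:* In [1], the level is shared among the models through weights $x_k$, and it is observed there that large weights harm the power. For $d\ge3$, the weights $x_k=\sqrt{k+\lambda}$ cost nothing in order of magnitude. For $d=2$, Theorem 3 shows that sharing the level has a cost that no procedure avoids.

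*Remark 3:* For $d=2$, we have no matching upper bound at a fixed level when $k_0\ge1$ or $n<k^6$. We make no claim about computational cost.

The rates may be read as follows. A bounded number of nodes can produce an oscillation confined to a band of width $1/k$, and there are about $k^d$ essentially different bands. A network with $k$ nodes then behaves like a $k$-sparse vector in dimension $p=k^d$. In Gaussian noise, such a vector is detectable at squared norm $k\log(1+p/k^2)$ when $p\ge k^2$ (Baraud [12]; Collier, Comminges, and Tsybakov [13]). Dimension two is the critical case $p=k^2$. Liu, Gao, and Samworth [14] found a triple logarithm at the same critical sparsity in changepoint detection.

These results do not transfer directly. Our nodes are not orthogonal, their weights can be arbitrarily large and cancel, and distances are measured in $L_1$.

For neural networks, Fukumizu [15] studies the likelihood ratio test of the number of nodes for fixed model sizes. Klusowski and Barron [16] give lower bounds for estimation under constraints on the weights. Bun, Desai, and Ferreira Pinto [17] bound the cost of testing a distribution against general classes of sets, with a quadratic gap between their upper and lower bounds. We know of no earlier sharp separation rate for networks of a given size.

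Several ideas in the proofs are borrowed. The second moment method is classical [18], and averaging over scales to bound the cost of adaptation goes back to Spokoiny [19]. Hiding a profile with vanishing moments in a random direction appears in Diakonikolas, Kane, and Stewart [20]. Networks are known to become sparse after a Radon-type inversion [21], and this fact underlies the single-node test of Paik, Celentano, Green, and Tibshirani [22]. Our statistic is a grouped version of the thresholded sums of squares in [13], [14].

## IV. Proofs

### A. Proof of Theorem 1

We first build an oscillation from ten nodes. Fix a small $\delta>0$ and orthonormal vectors $z,\tilde z$. Put
$$a_\zeta=z\cos\zeta+\tilde z\sin\zeta,\qquad r_a(x)=\sqrt{d+1}\,|\langle a,x\rangle|.$$
For a function $F$ of $\zeta$, define
$$\mathcal DF=\frac1{2\delta}\sum_{i=0}^7(-1)^i\binom7i\big[F(i\delta+\delta)-2F(i\delta)\cos\delta+F(i\delta-\delta)\big].$$
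Integrating by parts, with $F''$ taken in the sense of distributions,
$$\mathcal DF=\frac1{2\delta}\int_{-\delta}^\delta\sin(\delta-|t|)\sum_{i=0}^7(-1)^i\binom7i(F''+F)(t+i\delta)\,dt.\tag{8}$$
Let $u(x)=\mathcal D\{\zeta\mapsto r_{a_\zeta}(x)\}$. This is a combination of ten functions $r_a$, with coefficients at most $C/\delta$ in absolute value. As $\mathcal D$ annihilates $\cos$ and $\sin$, and $|t|=2t_+-t$, we have $u\in\mathcal N_{10}$. As $\mathcal D$ annihilates constants, $\int u=0$.

Introduce the complex number $p(x)=\sqrt{d+1}(\langle z,x\rangle+\mathrm i\langle\tilde z,x\rangle)$. Let $\psi(x)\in[-\pi/2,\pi/2)$ equal $\arg p(x)+\pi/2$ modulo $\pi$. By (8),
$$u(x)=|p(x)|\,U(\psi(x)),\qquad U(\psi)=\frac1\delta\sum_{i=0}^7(-1)^i\binom7i\sin\big((\delta-|\psi-i\delta|)_+\big).$$
Hence $|u|\le35\sqrt{d+1}$, and $u$ vanishes outside the *wedge* $\{x:\langle a_{-\delta},x\rangle\langle a_{8\delta},x\rangle\le0\}$, which has measure $9\delta/\pi\le3\delta$.

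The function $s(a,z)=\sqrt{1-\langle a,z\rangle^2}$ satisfies the triangle inequality. Put
$$\omega_\delta(a,z)=\min\{1,\delta/s(a,z)\}^6.$$

**Proposition 1:** For a $\delta$-pair $(X,X')$,
$$p_0:=\mathbf P\{u(X)\ge1/2,\ u(X')\le-1/2\}\ge c\delta.\tag{9}$$
For every $a\in\mathbb S$, with $R^2=\langle a,z\rangle^2+\langle a,\tilde z\rangle^2$,
$$\Big|\int r_au\Big|\le C\delta^2R^2\omega_\delta(a,z).\tag{10}$$

*Proof:* The function $U$ is $(70/\delta)$-Lipschitz, with $U(0)=\sin\delta/\delta$ and $U(\delta)=-7U(0)$. So $U\ge1/2$ for $|\psi|\le\delta/200$, and $U\le-1$ for $|\psi-\delta|\le\delta/20$.

Write $p=p(X)$, $q=p(Y)$ and $q^\perp=\operatorname{Im}(q\bar p)/|p|$. Given $X$, the variable $q^\perp/\sqrt{d+1}$ is a coordinate of a uniform unit vector in $\mathbb R^d$, so $q^\perp$ is independent of $|p|$. Each of $|p|$ and $q^\perp$ lies in $[1,1.01]$ with a probability that is positive for all $d\ge2$ and has a positive limit as $d\to\infty$. Since $\mathbf E|q|^2=2$, the event
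$$\mathcal E=\big\{|p|\in[1,1.01],\ q^\perp\in[1,1.01],\ |q|\le\delta^{-1/2}\big\}$$
has probability at least $c-2\delta$.

On $\mathcal E$, the number $p(X')=p\cos\delta+q\sin\delta$ has modulus at least $1/2$, and $\arg(p(X')/p)\in[0.98\delta,1.02\delta]$. The event $\mathcal E$ is invariant under rotations of the plane of $z,\tilde z$, so $\psi(X)$ is uniform given $\mathcal E$. Requiring $|\psi(X)|\le\delta/200$ proves (9).

For (10), we may assume $R<1$ by continuity. The arc-cosine formula [23] gives $\int r_ar_{a_\zeta}=(2/\pi)F(\zeta)$, where
$$F(\zeta)=t\arcsin t+\sqrt{1-t^2},\qquad t=\langle a,a_\zeta\rangle=R\cos(\zeta-\zeta_0).$$
With $\chi(\zeta)=1-R^2\cos^2(\zeta-\zeta_0)$, differentiation yields
$$H:=F''+F=2\sqrt\chi-\frac{1-R^2}{\sqrt\chi}.$$
Let $s=s(a,z)$, so that $\chi(0)=s^2\ge1-R^2$. If $s\le128\delta$, then $R^2\ge1/2$ and $|H|\le2\sqrt\chi\le C\delta$ on $[-\delta,8\delta]$. Thus (8) gives (10).

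Let $s>128\delta$. We have $|\chi'(0)|\le2s$, and $|\chi''|\le3$ on the complex disc $|\zeta|\le s/8$. On this disc, therefore, $|\chi-s^2|\le s^2/2$, so $H$ is analytic and $|H|\le Cs$. If $R\le1/2$, then moreover $s\ge1/2$ and $|H-1|\le CR^2$ on the disc. In both cases, Cauchy's estimate gives $|H^{(7)}|\le CR^2s^{-6}$ on $[-\delta,8\delta]$. The sum in (8) is then at most $CR^2\delta^7s^{-6}$ in absolute value, and (10) follows. ∎

Now let $m=\lfloor k/20\rfloor$ and $\delta=\eta/m$, where $\eta$ is a small universal constant. For $k$ large, $k\le1/\delta\le k^2$. Draw $m$ independent uniform orthonormal pairs $(z_j,\tilde z_j)$, let $u_j$ be the corresponding functions, and set
$$v=u_1+\dots+u_m.$$
This random network has integral zero and at most $k/2$ nodes.

For uniform $z$, the variable $s(a,z)^2$ is beta$(d/2,1/2)$, which is stochastically larger than beta$(d/2,1)$. Hence $\mathbf P\{s(a,z)\le r\}\le r^d$. Summing over dyadic ranges of $s$ gives, for $r\le1$,
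$$\mathbf E\big\{\omega_\delta(a,z)\mathbf 1_{[s(a,z)\le r]}\big\}\le C\delta^2r^{d-2}.\tag{11}$$

**Proposition 2:** If $\eta$ is small and $k\ge C(k_0+1)$, the following hold on an event $\mathcal G$ of probability at least $9/10$:

(a) $\sum_{i\ne j}\omega_\delta(z_i,z_j)\le1$;

(b) $\|v-w\|_1\ge c$ for every $w\in\mathcal N_{2k_0}$;

(c) $\|v\|_\infty\le Cd^{3/2}\log k$.

*Proof:* By (11) and Markov's inequality, (a) fails with probability at most $C\eta^2$.

For (b), take an independent $\delta$-pair. Let $E_j$ be the event in (9) for $u_j$. Let $E_j^*$ be the part of $E_j$ on which neither $X$ nor $X'$ lies in another wedge. Denote by $\mathbf Q$ the probability over the pair alone. The $E_j^*$ are disjoint and $\mathbf Q(E_j)=p_0$. By independence of the wedges,
$$\mathbf E\sum_j\mathbf Q(E_j\setminus E_j^*)\le6\eta\,mp_0.$$
With probability at least $1-12\eta$, we thus have $\mathbf Q\{v(X)\ge1/2,\ v(X')\le-1/2\}\ge mp_0/2$. For such a pair, $|v-w|\ge1/2$ at $X$ or at $X'$, unless $w(X)>0\ge w(X')$. By (7) and (9),
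$$4\|v-w\|_1\ge mp_0/2-(2k_0+1)\delta\ge c\eta.$$

For (c), it is enough to show that no point lies in more than $d+r$ wedges, where $r=\lceil d\log k\rceil$. We may assume $m>d$. The normals of the $2m$ bounding hyperplanes then span $\mathbb R^{d+1}$ almost surely. Since the wedges are closed, the largest overlap occurs at a vertex of the arrangement. Up to sign, there are at most $k^d$ vertices. Each is determined by at most $d$ wedges and is independent of the others. So (c) fails with probability at most $k^d(3m\delta)^r\le k^{-d}$. ∎

The next result compares two independent networks, possibly of different sizes.

**Proposition 3:** Let $v'$ be built independently of $v$ from $k'\ge k$, with parameters $m',\delta'$. If $\eta$ and $c_1$ are small universal constants and $k$ is large, then for $0\le t\le d\log k'$,
$$\mathbf E\Big\{\mathbf 1_{\mathcal G}\exp\Big(\frac{c_1t\delta}{\delta'^2}\Big|\int vv'\Big|\Big)\Big\}\le1.1\exp\big(\delta'^{(d-2)/2}(e^t-1)\big).$$

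*Proof:* Fix an outcome in $\mathcal G$. Let $u'$ be one term of $v'$, built from $(z',\tilde z')$. By (10),
$$\Big|\int vu'\Big|\le\frac{C\delta'^2}\delta W,\qquad W=\sum_aR_a^2\,\omega_{\delta'}(a,z').$$
Here $a$ runs over the $10m$ nodes of $v$, and $R_a^2=\langle a,z'\rangle^2+\langle a,\tilde z'\rangle^2$.

Each node of $u_j$ is within $8\delta$ of $z_j$, so $W\le C\sum_j\omega_\delta(z_j,z')$. If $z_i$ minimizes $s(z_i,z')$, then $s(z_j,z')\ge s(z_i,z_j)/2$ for all $j$. Thus (a) gives $W\le C_2$ for a universal $C_2\ge1$.

Write $W/C_2=W_1+W_2$, where $W_1$ collects the terms with $s(a,z')\le\sqrt{\delta'}$. Since $W_1\in[0,1]$, (11) gives
$$\mathbf Ee^{tW_1}\le1+(e^t-1)\mathbf EW_1\le1+Cm\delta'^{(d+2)/2}(e^t-1).$$
Next, $W_2\le\delta'^3\sum_aR_a^2$. The variable $R_a^2$ is beta$(1,(d-1)/2)$, so its $j$th moment is at most $j!\,(2/(d+1))^j$. Hence $\mathbf Ee^{yR_a^2}\le1+4y/(d+1)$ for $0\le y\le(d+1)/4$. Jensen's inequality, with $y=10mt\delta'^3$, gives
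$$\mathbf Ee^{tW_2}\le1+Cm\delta'^3\log k'.$$

For $c_1$ small, the exponential in the statement, with $u'$ in place of $v'$, is at most $(e^{tW_1}+e^{tW_2})/2$. The $m'$ terms of $v'$ are independent, and $mm'\delta'^2\le\eta^2$. The expectation is therefore at most
$$\exp\big(C\eta^2\delta'^{(d-2)/2}(e^t-1)+C\eta^2\delta'\log k'\big),$$
where $C$ does not depend on $\eta$. This proves the claim. ∎

*Proof of Theorem 1:* Put
$$t=\log\big(1+\delta^{-(d-2)/2}\lambda/4\big),\qquad\theta^2=\frac{c_1t}{2n\delta},\qquad f=g+\theta v.$$
Since $2\le\lambda\le k$, we have $c\log(k^{d-2}\lambda)\le t\le d\log k$. On $\mathcal G$, property (c) and the condition on $n$ give $\theta\|v\|_\infty\le C\sqrt{c_1}$. We decrease $c_1$ to make this at most $1/2$. Then $f\in\mathcal F_k$. By (b), $D(f,\mathcal F_{k_0})\ge c\theta$, which is the required distance.

Let $\Lambda=\mathbf E_v\{\mathbf 1_{\mathcal G}\prod_if(X_i)/g(X_i)\}$ and $M_j(x_1,\dots,x_j)=\mathbf E_v\{\mathbf 1_{\mathcal G}v(x_1)\cdots v(x_j)\}$. When the product in $\Lambda$ is expanded, the terms are orthogonal under $\mathbf P_g$, because $\int v=0$. As $g\ge1/2$,
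$$\mathbf E_g\Lambda^2\le\sum_{j=0}^n\binom nj(2\theta^2)^j\int M_j^2\le\sum_{j\ge0}\frac{(2n\theta^2)^j}{j!}\int M_j^2=\mathbf E\Big\{\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}e^{2n\theta^2\int vv'}\Big\},$$
where $(v',\mathcal G')$ is an independent copy of $(v,\mathcal G)$. Proposition 3 bounds this by $1.1\,\alpha^{-1/4}$. By the Cauchy-Schwarz inequality,
$$\mathbf E_v\big\{\mathbf 1_{\mathcal G}\mathbf P_f\{\text{rejecting}\}\big\}\le\sqrt{\alpha\,\mathbf E_g\Lambda^2}\le\sqrt{1.1\,\alpha^{3/4}}<0.45.\tag{12}$$
Since $\mathbf P(\mathcal G)\ge9/10$, some outcome in $\mathcal G$ gives power below $1/2$. ∎

### B. Proof of Theorem 2

For part (i), take $x_k=\sqrt{k+\lambda}$. Reject if, for some $k>k_0$,
$$\sqrt n\inf_{g\in\mathcal F_{k_0}}\Delta_k(g)>C\sqrt{\mathcal V_k}+x_k.$$
By (2), the level is at most $2\sum_ke^{-2x_k^2}\le\alpha$. For $f\in\mathcal F_k$ and $g\in\mathcal F_{k_0}$, Scheffé's identity gives $\Delta_k(g)\ge\frac12\|f-g\|_1-\Delta_k(f)$. The claim follows from (1) and (2).

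From now on, $d=2$. We need two propositions. The first makes each node local, whatever its weight.

**Proposition 4:** For each integer $M\ge1$, there is an operator $\Phi_M$ with multipliers $\gamma_l$ such that:

(a) $\gamma_0=0$, and $|\gamma_l|\le C\min\{l/M,M/l\}^{5/2}$ for $l\ge1$;

(b) $|\gamma_l|\ge c$ for even $l\in(M,2M]$;

(c) $\Phi_M\langle a,\cdot\rangle_+$ vanishes at geodesic distance more than $7/M$ from $\{a,-a\}$.

*Proof:* Let $r=1/(2M)$. Put $\gamma_l=M^{-9/2}l(l+1)P_l(\cos r)^{14}/\beta_l$ for even $l\ge2$, and $\gamma_l=0$ otherwise. Properties (a) and (b) follow from (5) and (6). The function in (c) is a multiple of
$$z\mapsto\sum_{l\text{ even}}(2l+1)\,l(l+1)\,P_l(\cos r)^{14}P_l(\langle a,z\rangle).$$
Averaging over circles of radius $r$ has multipliers $P_l(\cos r)$. Up to sign, the series is therefore the Laplacian of the law of a random walk that starts at $\pm a$ with equal probabilities and makes 14 geodesic steps of length $r$ in uniform directions. This walk ends within $7/M$ of its starting point. ∎

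**Proposition 5:** Let $k$ be large, $n\ge k^6$, $2\le y\le2k$ and $k\le L\le2k\log^3k$. There is a test of level $e^{-y}$ on $\mathcal F_0$ which detects each $f=1+h\in\mathcal F_k$ with
$$\|h\|_1\le L^{-2}\qquad\text{and}\qquad n\sum_{l\le L}\|h_l\|_2^2\ge Ck\log(yL/k).$$

*Proof:* Let $M_0=\lceil k/\sqrt y\rceil$, and let $J$ be the least integer with $2^JM_0\ge L$. Then $1\le J\le C\log(yL/k)$. For $1\le i\le J$, put $M_i=2^{i-1}M_0<L$, and let $\varphi_i$ be the kernel of $\Phi_{M_i}$. Let $\varphi_0$ be the kernel of the projection on the degrees $1,\dots,M_0$.

We work in the Hilbert space $\mathbb H=L_2(\{0,\dots,J\}\times\mathbb S)$, with counting measure on the first factor. Define $\xi(x)\in\mathbb H$ by $\xi(x)(i,z)=\varphi_i(x,z)$, and put
$$Z=n^{-1/2}\sum_{j=1}^n\xi(X_j).$$
Let $N$ be the same sum for a uniform sample. By Proposition 4(a), for uniform $X$,
$$\mathbf E\xi(X)=0,\qquad\|\xi(x)\|\le CL,\qquad\mathbf E\,\xi(X)(i,z)^2\le CM_i^2.$$
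For each $l$, the squared multipliers of $\varphi_0,\dots,\varphi_J$ add up to at most $C$. So the covariance operator $\Sigma$ of $\xi(X)$ has norm at most $C$.

*Step 1: concentration.* Let $G$ be any convex 1-Lipschitz function on $\mathbb H$. Using a subgradient at $N$, we see that the quantity $V$ of (4), for $Y=G(N)$, satisfies
$$V\le\|\hat\Sigma\|+\|\Sigma\|\le C+\|\hat\Sigma-\Sigma\|_{\rm HS},$$
where $\hat\Sigma$ is the empirical mean of $\xi\otimes\xi$. The Hilbert-Schmidt norm has mean at most $CL^2/\sqrt n$, and one observation changes it by at most $CL^2/n$. By the bounded difference inequality, its $L_q$ norm is at most $CL^2\sqrt{q/n}\le C$ for $2\le q\le2k$. For these $q$, (4) gives
$$\operatorname{Var}G(N)\le C,\qquad\|(G(N)-\mathbf EG(N))_+\|_q\le C\sqrt q.\tag{13}$$

*Step 2: the test.* Let $\mathcal T$ be a $(1/L)$-net of $\mathbb S$ with at most $CL^2$ points. Put $\Omega_0=\{0\}\times\mathbb S$ and, for $a\in\mathcal T$,
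$$\Gamma_a=\big\{(i,z):1\le i\le J,\ \operatorname{dist}(z,\{a,-a\})\le8/M_i\big\}.$$
The set $\Gamma_a$ gathers the coordinates, at all scales, that a node near $a$ can affect. The variable $Y_a=\|N\mathbf 1_{\Gamma_a}\|$ has $\mathbf EY_a^2\le CJ$. By (13), $\|Y_a\|_{2J+2}\le C_3\sqrt J$. With $\tau=4C_3\sqrt J$, it follows that
$$\mathbf E\{Y_a^2\mathbf 1_{[Y_a>\tau]}\}\le C_3^2J\,16^{-J}\le C4^{-J}.$$
Now let $G$ be the distance to the closed convex set
$$\mathcal K=\big\{w\in\mathbb H:\ w\mathbf 1_{\Omega_0}=0,\ \|w\mathbf 1_{\Gamma_a}\|\le\tau\text{ for all }a\in\mathcal T\big\}.$$
Setting $N$ to zero on $\Omega_0$, and on every $\Gamma_a$ with $Y_a>\tau$, gives a point of $\mathcal K$. Thus $\mathbf EG(N)^2\le CM_0^2+CL^24^{-J}\le CM_0^2$, and
$$\bar G:=\mathbf EG(N)\le Ck/\sqrt y.\tag{14}$$
We reject when $G(Z)>\bar G+C_4\sqrt y$. For a suitable $C_4$, the level is at most $e^{-y}$, by (13) with $q=y$.

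*Step 3: power.* Put $S=\mathbf E_fZ$. The odd part of $h$ is linear and $\int h=0$, so Proposition 4(b) gives
$$\|S\|^2\ge cn\sum_{l\le L}\|h_l\|_2^2.\tag{15}$$
By Proposition 4(c), $S$ is supported in $\Omega_0\cup B$, where $B$ is a union of at most $k$ sets $\Gamma_a$. Let $B'$ be the complement of $\Omega_0\cup B$. Every $w\in\mathcal K$ has $w\mathbf 1_{B'}\in\mathcal K$ and $\|w\mathbf 1_B\|\le\tau\sqrt k$. Hence, for all $b\in\mathbb H$,
$$(\|b\mathbf 1_B\|-\tau\sqrt k)_+^2\le G(b)^2-\|b\mathbf 1_{\Omega_0}\|^2-G(b\mathbf 1_{B'})^2\le\|b\mathbf 1_B\|^2.$$
Apply the left inequality to $N+S$ and the right one to $N$. With $S_0=S\mathbf 1_{\Omega_0}$, we get
$$G(N+S)^2-G(N)^2\ge\|S_0\|^2+2\langle N,S_0\rangle+\big(\|S\mathbf 1_B\|-\|N\mathbf 1_B\|-\tau\sqrt k\big)_+^2-\|N\mathbf 1_B\|^2.\tag{16}$$

Couple each $X_j$, independently, with a uniform point that differs from it with probability $\|h\|_1/2$. Then $\mathbf E\|Z-S-N\|^2\le CL^2\|h\|_1\le C$. By Markov's inequality and (13), the following four bounds hold together with probability at least $9/10$:
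$$\|Z-S-N\|\le C,\quad G(N)\ge\bar G-C,\quad\|N\mathbf 1_B\|^2\le CkJ,\quad|\langle N,S_0\rangle|\le C\|S_0\|.$$
On this event, (16) yields
$$(G(Z)+C)^2\ge\bar G^2-C\bar G+\tfrac12\|S\|^2-CkJ.$$
The test therefore rejects as soon as $\|S\|^2\ge C(kJ+\bar G\sqrt y+y)$. By (14), the right side is at most $CkJ$, and (15) completes the proof. ∎

*Proof of Theorem 2(ii):* Let $\nu=1/\log^2k$. Choose $j^*$ so that $L=2^{j^*}k$ lies in $[k\log^3k,2k\log^3k)$. We reject if any of the following tests rejects:

1. the test of part (i), at level $\alpha/4$;
2. the test that rejects when $|\mu_n(A)-\sigma(A)|>\sqrt{k/n}$ for some $A\in\mathcal A_k$ with $\sigma(A)\le\nu$;
3. for $0\le j\le j^*$, the test of Proposition 5 with parameters $L_j=2^jk$ and $y_j=\lambda+2+j$.

To bound the level of the second test, use (3) with $a=\sqrt{k/n}/(6\nu)$ and $\beta=\alpha/4$. Its condition holds for large $k$, because $\nu(\mathcal V_k\log(1/\nu)+\log(4/\alpha))=o(k)$. It gives $|\mu_n(A)-\sigma(A)|\le6a\nu=\sqrt{k/n}$ whenever $\sigma(A)\le\nu$. Since $\sum_je^{-y_j}\le\alpha/4$, the total level is at most $\alpha$.

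Let $f=1+h\in\mathcal F_k$ and $\varepsilon=\|h\|_1\ge C_0\sqrt{k\log\lambda/n}$, with $C_0$ large. If $\varepsilon>L^{-2}$, the first test detects $f$, because $n\ge k^6$. So assume $\varepsilon\le L^{-2}$.

The sets $\{h>\varepsilon/\nu\}$ and $\{h<-\varepsilon/\nu\}$ belong to $\mathcal A_k$ and have measure at most $\nu$. Put $h^\sharp=h\mathbf 1_{[|h|>\varepsilon/\nu]}$, and fix a small $c_2$. If $\|h^\sharp\|_1\ge c_2\varepsilon$, one of these two sets has $|\int_Ah|\ge c_2\varepsilon/2$. The second test then detects $f$, by Chebyshev's inequality. So assume $\|h^\sharp\|_1<c_2\varepsilon$, and note that $\|h-h^\sharp\|_2\le\varepsilon\log k$.

Let $\phi=\mathbf 1_{[h>0]}$. For $u=h$, the left side of (7) equals $2\sum_l(1-P_l(\cos t))\|\phi_l\|_2^2$. Taking $t=8/M$ and using (5), we obtain
$$\sum_{l>M}\|\phi_l\|_2^2\le Ck/M\qquad(M\ge k).\tag{17}$$
In particular, $\|\phi-T_L\phi\|_2\le C/\log^{3/2}k$, while $\|\phi-T_L\phi\|_\infty\le C$. For $c_2$ small and $k$ large,
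$$\Big|\int h\,(\phi-T_L\phi)\Big|\le Cc_2\varepsilon+\frac{C\varepsilon}{\sqrt{\log k}}\le\frac\varepsilon4.$$
Put $E_j^2=\sum_{l\le L_j}\|h_l\|_2^2$. Since $\int h\phi=\varepsilon/2$, the Cauchy-Schwarz inequality on each dyadic band of degrees and (17) give
$$\frac\varepsilon4\le\int h\,T_L\phi\le C\sum_{j=0}^{j^*}2^{-j/2}E_j.$$
Hence $E_j\ge c2^{j/4}\varepsilon$ for some $j$. For this $j$, and $C_0$ large enough,
$$nE_j^2\ge cC_0^2\,2^{j/2}k\log\lambda\ge Ck\log(2^jy_j).$$
By Proposition 5, the corresponding test detects $f$. ∎

### C. Proof of Theorem 3

For (i), run the test of Theorem 2(ii) for every size $2^i\in[C,n^{1/6}]$, at level $\alpha_i=1/(20i^2)$, and reject if one of them rejects. The levels add up to less than $1/10$. Given $k$, take $i$ with $k\le2^i<2k$. Then $\mathcal F_k\subset\mathcal F_{2^i}$ and $\log\log(1/\alpha_i)\le C\log\log\log k$, which proves the claim.

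For (ii), let $I=\lceil\sqrt{\log K}\rceil$ and $k_i=\lceil\sqrt K\rceil\lceil\log K\rceil^i$ for $1\le i\le I$. For large $K$, these sizes lie in $[\sqrt K,K]$. Build $\delta_i$, $v_i$ and $\mathcal G_i$ from $k_i$ as in Subsection IV-A, and put
$$t=\log\big(1+\tfrac12\log I\big),\qquad\theta_i^2=\frac{c_1t}{2n\delta_i},\qquad f_i=1+\theta_iv_i.$$
As before, on $\mathcal G_i$ we have $f_i\in\mathcal F_{k_i}$ and $\|f_i-1\|_1\ge c\theta_i$. This is the required distance, because $t\ge c\log\log\log K$.

Define $\Lambda_i$ as in the proof of Theorem 1, with $g=1$. For $i\le j$, and an independent copy $v_j'$ of $v_j$, the expectation under the uniform density satisfies
$$\mathbf E\{\Lambda_i\Lambda_j\}=\mathbf E\Big\{\mathbf 1_{\mathcal G_i}\mathbf 1_{\mathcal G_j'}\Big(\int f_if_j'\Big)^n\Big\}\le\mathbf E\Big\{\mathbf 1_{\mathcal G_i}\exp\Big(n\theta_i\theta_j\Big|\int v_iv_j'\Big|\Big)\Big\}.$$
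Apply Proposition 3 with $t(\delta_j/\delta_i)^{3/2}$ in place of $t$. For $i=j$, the bound is $1.1\sqrt I$. For $i<j$, we have $\delta_j/\delta_i\le2/\log K$, so the bound is $1.1+o(1)$ as $K\to\infty$.

The average of the $\Lambda_i$ therefore has second moment at most $1.2$ for large $K$. As in (12),
$$\frac1I\sum_{i=1}^I\mathbf E\big\{\mathbf 1_{\mathcal G_i}\mathbf P_{f_i}\{\text{rejecting}\}\big\}\le\sqrt{0.12}<0.45.$$
Since $\mathbf P(\mathcal G_i)\ge9/10$, some $i$ and some outcome in $\mathcal G_i$ give power below $1/2$. ∎
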